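# Precise Performance-Robustness Tradeoffs for Large Near-Lossless Systems with Few Random Actuators and Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarially robust controller guards against a mixture of stochastic and worst-case disturbances. Existing theory bounds the price of this protection for state feedback and for special estimation problems. We obtain exact answers for a family of large systems. The dynamics are a marginally stable or weakly unstable multiple of an orthogonal matrix with equidistributed spectrum. The actuators and sensors are Gaussian, all weights are identities, and controllers are linear and time invariant. We let the dimension grow and then let the fractions of actuators and sensors vanish. In this limit, one explicit scalar equation gives the optimal nominal cost, the optimal adversarial cost at every budget, and the optimal $\mathcal H_\infty$ level in output feedback. For state feedback and state prediction, we also compute the nominal cost of the robust optimum and prove a tradeoff inequality for all such controllers. As instability grows relative to actuation and sensing, the formulas reduce to elementary curves that depend only on a normalized adversarial budget.

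## 1 Introduction

A controller that is protected against worst-case disturbances usually pays for the protection when the disturbances are benign. A designer would like to know the size of this payment, and how it depends on the actuators, the sensors and the stability of the plant.

Lee, Zhang, Hassani and Matni (2023) study this question for plants driven by white noise and a causal adversary of bounded power. For state feedback and two cases of state prediction, they bound the nominal cost of robustness in terms of gramians. Their bounds concern a soft penalty on the adversary, and the upper and lower bounds involve different system quantities. For output feedback they derive coupled Riccati equations and observe numerically that poor controllability and poor observability compound.

In machine learning, the corresponding question was answered exactly for high-dimensional random models (Javanmard et al., 2020). We give a theory of this kind for control. Our model describes a large, nearly energy-conserving medium that is driven and observed through comparatively few generic channels.

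### 1.1 Contributions

All results concern the model of Assumption 1, linear time-invariant (LTI) controllers, and the iterated limit defined in Section 2.

Theorem 1 solves the hard-constrained problem in output feedback, state feedback and state prediction. The optimal costs and the optimal $\mathcal H_\infty$ level follow from a scalar equation in three parameters, which measure actuation, sensing and instability.

Theorem 2 gives the exact nominal cost of robustness in state feedback and state prediction. It also limits how close any controller can be to both optima at once. We do not determine the nominal cost of the robust optimum in output feedback.

Theorem 3 describes the further limit of strong instability. Scarce actuation and scarce sensing then multiply in the size of the cost. The effect of the adversary depends on the numbers $n_u$ of inputs and $n_y$ of outputs only through $1/n_u+1/n_y$. In state feedback and prediction, the nominal price of robustness rises with the budget to a factor $e/2$.

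### 1.2 Related Work

The mixed stochastic and worst-case objective goes back to Doyle et al. (1994). We rely on the classical links between $\mathcal H_\infty$, risk-sensitive and minimum entropy control (Whittle, 1981; Glover and Doyle, 1988; Iglesias and Mustafa, 1993; Başar and Bernhard, 1995). Recent work computes mixed $\mathcal H_2/\mathcal H_\infty$ controllers for a given plant (Malik et al., 2024; Pai et al., 2026) and bounds the price of distributional robustness (Martin and Belgioioso, 2026).

The closest work in method is that of Vakili and Hassibi (2008) and Vakili (2011), who apply Stieltjes transforms and free probability to Riccati recursions with random time-varying coefficients. Feng (2026) studies stationary covariances of uncontrolled random systems near instability. Our plants are time invariant and our Riccati equations are indefinite, so that a single large eigenvalue can destroy feasibility. We must therefore control operator norms, for both equations and for their coupling, up to the exact threshold.

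We use strong asymptotic freeness (Fan et al., 2021) and subordination (Voiculescu, 1993; Biane, 1998). Our norm certificates are in the spirit of Lehner (1999). Differential equations for transforms of continuously evolving free operators appear in Shlyakhtenko and Tao (2022) and Driver et al. (2022).

**Notation:** The spectral norm is $\|\cdot\|$ and the spectral radius is $\rho(\cdot)$. The $\mathcal H_2$ and $\mathcal H_\infty$ norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\oint$ denotes the average over the unit circle. A scalar added to an operator stands for a multiple of the identity.

## 2 Adversarially Robust Linear-Quadratic Control in High Dimensions

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w^x_t+\delta^x_t,\qquad y_t=Cx_t+w^y_t+\delta^y_t,$$
with $x_t\in\mathbb R^n$. The noise $w_t$ is i.i.d. with zero mean and identity covariance, and $\delta_t$ may depend on $w_{0:t}$. We study three problems.

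- In *output feedback*, $u_t$ depends on $y_{0:t}$, and the performance signal is $z_t=(x_t,u_t)$.
- In *state feedback*, $u_t$ depends on $x_{0:t}$, the signal $z_t$ is the same, and there is no measurement channel.
- In *state prediction*, $u=0$, the estimate $\hat x_t$ depends on $y_{0:t-1}$, and $z_t=x_t-\hat x_t$.

Throughout, $K$ ranges over stabilizing LTI controllers, or over LTI predictors with a stable error map. We write $T_K$ for the map from $w+\delta$ to $z$.

**Assumption 1.** Fix $\alpha,\beta>0$ and $\sigma\ge0$, and let $\kappa>0$ be small.

- $A=aU$ with $a=e^{\sigma\kappa}$. The matrix $U$ is deterministic and orthogonal, and $n^{-1}\operatorname{tr}U^j\to0$ as $n\to\infty$ for every $j\ge1$.
- There are $n_u=\lfloor\alpha\kappa n\rfloor$ inputs and $n_y=\lfloor\beta\kappa n\rfloor$ outputs. The entries of $B$ and $C$ are independent $\mathcal N(0,1/n)$ variables.

Examples of $U$ include the cyclic shift and almost every sequence of Haar orthogonal matrices.

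We multiply all costs by $\kappa/n$, so the nominal cost is $\mathrm{NC}(K)=\frac\kappa n\|T_K\|_2^2$. The adversarial cost $\mathrm{AC}_\varepsilon(K)$ is the normalized long-run mean of $\|z_t\|^2$ under the worst causal $\delta$ of average power $\varepsilon\kappa n$. This power is a vanishing fraction of the noise power.

We work with the dual expression for this cost (Lee et al., 2023, Proposition 2). Write the penalty level as $\gamma^{-2}=\kappa^2\theta$, and let $\mathcal T$ be the operator that $T_K$ induces on $\ell^2(\mathbb N)$. Then
$$\mathrm{AC}_\varepsilon(K)=\inf_{\theta>0:\ \kappa^2\theta\|T_K\|_\infty^2<1}\Big\{J_\theta(K)+\frac\varepsilon\theta\Big\},\qquad J_\theta(K)=\frac{\operatorname{tr}(\Gamma-I)}{\kappa\theta n},\tag{1}$$
where $\Gamma$ is the time-zero diagonal block of $(I-\kappa^2\theta\,\mathcal T^*\mathcal T)^{-1}$. Let $\mathrm{NC}^\star$, $\mathrm{AC}^\star_\varepsilon$ and $\gamma_\infty$ be the infima over $K$ of $\mathrm{NC}(K)$, $\mathrm{AC}_\varepsilon(K)$ and $\|T_K\|_\infty$.

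A statement holds *eventually* if, for every sufficiently small $\kappa$, it holds almost surely for all large $n$. We write $X\rightsquigarrow x$ if, for each $\eta>0$, eventually $|X-x|\le\eta$.

For $0\le\theta\le\alpha^2+\sigma^2$, define
$$s_\alpha=\sqrt{\alpha^2+\sigma^2-\theta},\qquad f_\alpha(\theta)=\frac{e^{(\sigma+s_\alpha)/\alpha}}{2(\alpha+s_\alpha)},$$
and define $f_\beta$ likewise. The output feedback problem is governed by the following equation for $v>0$:
$$\boxed{\,v=h+\tilde h+\frac\sigma\theta\Big(\sqrt{1+4\theta h\tilde h}-1\Big),\qquad h=f_\alpha(\theta)e^{\theta v/\alpha},\quad \tilde h=f_\beta(\theta)e^{\theta v/\beta}.\,}\tag{2}$$
At $\theta=0$ the last term is $2\sigma h\tilde h$. For state feedback we set $\tilde h=0$, and for prediction we set $h=0$. Denote the right side by $\Psi_\theta(v)$ and the smallest solution by $V(\theta)$.

**Lemma 1.** In each problem, (2) is solvable exactly on an interval $[0,\theta_c]$. For $0<\theta<\theta_c$ it has two solutions, and $\Psi_\theta(v)<v$ between them. The function $V$ is analytic on $(0,\theta_c)$ and continuous at $\theta_c$, and $V'(\theta)\to\infty$ as $\theta\uparrow\theta_c$.

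**Theorem 1.** Let Assumption 1 hold. In each of the three problems, and for every $\varepsilon>0$,
$$\mathrm{NC}^\star\rightsquigarrow V(0),\qquad \mathrm{AC}^\star_\varepsilon\rightsquigarrow V_{\rm adv}(\varepsilon):=\min_{0<\theta\le\theta_c}\Big\{V(\theta)+\frac\varepsilon\theta\Big\},\qquad \kappa\gamma_\infty\rightsquigarrow\theta_c^{-1/2}.$$
The minimizer $\theta_\varepsilon$ is the unique solution of $\theta^2V'(\theta)=\varepsilon$ in $(0,\theta_c)$.

The proof is in Appendix A. Its starting point is that the rotated actuators $U^{-j}B$ become freely independent as $n\to\infty$. A Riccati step then acts on the Stieltjes transform of the solution through a map of the plane. As $\kappa\to0$, this map becomes the flow of the Hamiltonian
$$H(\omega,h)=\alpha\log h+\omega(1-\omega h)+2\sigma\omega h-\theta h.\tag{3}$$
The stationary transform is a level curve through the saddle point
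$$\omega_*=\sigma+\alpha+s_\alpha,\qquad h_*=\frac1{2(\alpha+s_\alpha)},\qquad H(\omega_*,h_*)=\alpha\log f_\alpha.\tag{4}$$
Nearby level curves provide the operator norm bounds. The control and filter solutions are free from each other, and coupling their two curves gives (2). Finally, we show that the adversarial and minimum entropy problems have the same limiting value, which avoids the coupled Riccati equations.

## 3 Precise Performance-Robustness Tradeoffs: State Feedback and State Prediction

We now evaluate the robust optimum in the nominal setting. We give the formulas for state feedback. For prediction, replace $\alpha$ by $\beta$.

Fix $0<\theta<\theta_c$. Let $h(\omega)$ be the branch of $H(\omega,h)=\alpha\log f_\alpha$ with $h(0)=V(\theta)$. Lemma 8 shows that it extends analytically to $[0,\omega_*]$, and that $\chi(\omega):=H_h(\omega,h(\omega))$ is positive on $[0,\omega_*)$. Here subscripts on $H$ denote partial derivatives. Set
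$$m(\omega)=\frac1{\chi(\omega)}\exp\int_{\omega_*/2}^{\omega}\frac{2\theta\,d\xi}{\xi\chi(\xi)},\qquad b=\theta h_*-\theta\,\frac{\int_0^{\omega_*}(h-h_*)\,m\,d\omega}{\int_0^{\omega_*}(\omega_*/\omega-1)\,m\,d\omega}.\tag{5}$$

**Lemma 2.** Under Assumption 1, the central $\mathcal H_\infty$ state feedback $F_\theta$ at level $\gamma^{-2}=\kappa^2\theta$ satisfies
$$\mathrm{NC}(F_\theta)\rightsquigarrow V_{\rm nom}(\theta):=V(\theta)\,\frac{\alpha+b}{\alpha+\theta V(\theta)}.$$
Moreover, $|b|\le\theta h_*$.

Strong convexity turns this computation for one controller into a statement about all of them.

**Theorem 2.** Let Assumption 1 hold, and consider state feedback or state prediction. Fix $\varepsilon>0$ and put $\Delta=V_{\rm nom}(\theta_\varepsilon)-V(0)$. For every $\eta>0$, eventually every $K$ satisfies
$$\Big|\sqrt{\mathrm{NC}(K)-\mathrm{NC}^\star}-\sqrt\Delta\,\Big|\le\sqrt{\mathrm{AC}_\varepsilon(K)-\mathrm{AC}^\star_\varepsilon}+\eta.$$

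Thus every adversarially optimal design has limiting nominal excess $\Delta$. For any other design, the square roots of the two excess costs sum to at least $\sqrt\Delta-\eta$. The proofs are in Appendix B.

## 4 Dependence on Controllability, Observability and Stability

**Lossless systems.** When $\sigma=0$, the costs of actuation and sensing add. Before normalization, the optimal output feedback cost is asymptotic to
$$\frac e4\,n^2\Big(\frac1{n_u}+\frac1{n_y}\Big).$$
In state feedback, $\theta_c=\alpha^2t(2-t)$, where $t\in(0,1)$ solves $te^{2-t}=2$. This gives $\gamma_\infty\approx1.243\,n/n_u$. In output feedback with $\alpha=\beta$, the equation becomes $te^{2-t}=1$, and $\gamma_\infty\approx1.850\,n/n_u$.

**Compounding in unstable systems.** For $\sigma>0$, equation (2) gives the product law
$$1+2\sigma V(0)=\big(1+2\sigma f_\alpha(0)\big)\big(1+2\sigma f_\beta(0)\big).$$
For large $\sigma$, the dependence on the budget also becomes elementary. Let $\bar\alpha=(1/\alpha+1/\beta)^{-1}$ for output feedback, $\bar\alpha=\alpha$ for state feedback, and $\bar\alpha=\beta$ for prediction.

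**Theorem 3.** Fix $\alpha,\beta,\varepsilon>0$, and let $g\in(0,1)$ solve $g^2/(1-g)=\varepsilon/\bar\alpha$. As $\sigma\to\infty$, the limits in Theorem 1 satisfy
$$V(0)\sim\frac{e^{2\sigma/\bar\alpha}}{2\sigma},\qquad \frac{V_{\rm adv}(\varepsilon)}{V(0)}\to\frac{e^g}{1-g},\qquad \frac1{\theta_cV(0)}\to\frac e{\bar\alpha}.$$
In state feedback and state prediction, we also have
$$\frac{V_{\rm nom}(\theta_\varepsilon)}{V(0)}\to\frac{e^g}{1+g}.$$

In the original units, the optimal output feedback cost in this regime is about $n\,a^{2n/n_u}a^{2n/n_y}/(2\log a)$. The squared $\mathcal H_\infty$ level is about $e(1/n_u+1/n_y)$ times this cost. In state feedback, $\varepsilon/\bar\alpha$ is the adversarial power per actuator. Poor controllability therefore makes the absolute tradeoff exponentially large, while the limiting ratio of nominal costs stays below $e/2$.

## 5 Conclusion

For large near-lossless systems with few Gaussian actuators and sensors, the adversarially robust output feedback problem reduces to a scalar equation. The equation makes the compounding of poor controllability and poor observability exact. In state feedback and prediction, the same analysis gives the nominal price of robustness. We leave open that price in output feedback, nonuniform spectra, and joint limits in $n$ and $\kappa$.

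## References

- T. Başar and P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.
- P. Biane. Processes with free increments. *Math. Z.* 227, 1998.
- J. Doyle, K. Zhou, K. Glover and B. Bodenheimer. Mixed $\mathcal H_2$ and $\mathcal H_\infty$ performance objectives II. *IEEE Trans. Automat. Control* 39, 1994.
- B. Driver, B. Hall and T. Kemp. The Brown measure of the free multiplicative Brownian motion. *Probab. Theory Related Fields* 184, 2022.
- Z. Fan, Y. Sun and Z. Wang. Principal components in linear mixed models with general bulk. *Ann. Statist.* 49, 2021. arXiv:1903.09592.
- P. Feng. Covariance spectra of random linear systems near instability. arXiv:2610.34920, 2026.
- K. Glover and J. Doyle. State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity. *Systems Control Lett.* 11, 1988.
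- P. Iglesias and D. Mustafa. State-space solution of the discrete-time minimum entropy control problem via separation. *IEEE Trans. Automat. Control* 38, 1993.
- A. Javanmard, M. Soltanolkotabi and H. Hassani. Precise tradeoffs in adversarial training for linear regression. *COLT*, 2020.
- B. Lee, T. Zhang, H. Hassani and N. Matni. Performance-robustness tradeoffs in adversarially robust control and estimation. arXiv:2305.16415, 2023.
- F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.
- V. Malik, T. Kargin, J. Hajar and B. Hassibi. Optimal infinite-horizon mixed $H_2/H_\infty$ control. arXiv:2409.20020, 2024.
- A. Martin and G. Belgioioso. The price of distributional robustness in linear quadratic control. arXiv:2609.17113, 2026.
- C.-F. Pai, Y. Watanabe, Y. Tang and Y. Zheng. Policy optimization of mixed $H_2/H_\infty$ control: benign nonconvexity and global optimality. arXiv:2603.04843, 2026.
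- D. Shlyakhtenko and T. Tao. Fractional free convolution powers. *Indiana Univ. Math. J.* 71, 2022.
- A. Vakili. *Random Matrix Recursions in Estimation, Control, and Adaptive Filtering*. PhD thesis, Caltech, 2011.
- A. Vakili and B. Hassibi. A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions. *IEEE CDC*, 2008.
- D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.* 155, 1993.
- Y.-S. Wang, N. Matni and J. Doyle. A system-level approach to controller synthesis. *IEEE Trans. Automat. Control* 64, 2019.
- P. Whittle. Risk-sensitive linear/quadratic/Gaussian control. *Adv. Appl. Probab.* 13, 1981.

## A Proofs from Section 2: Optimal Costs

### A.1 Proof of Lemma 1

The state feedback equation $v=f_\alpha e^{\theta v/\alpha}$ is solvable exactly when $\theta f_\alpha\le\alpha/e$. Since $(\alpha+s)e^{-s/\alpha}\le\alpha$, this condition forces
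$$\theta\le2\alpha^2/e,\qquad s_\alpha>\alpha/2,\tag{6}$$
and it fails at $\theta=2\alpha^2/e$. In the range (6),
$$\theta\,\partial_\theta\log f_\alpha=-\frac{\theta}{2\alpha(\alpha+s_\alpha)}>-\frac12.$$
Hence $\theta f_\alpha$, $\theta f_\beta$ and $\theta f_\alpha f_\beta$ have positive derivatives in the relevant ranges.

Regard $\theta\Psi_\theta(v)$ as a function of $\theta$ and $\theta v$. It is positive and has a positive derivative in the first variable. It is strictly convex and superlinear in the second. There are thus two simple roots, which merge at a single level $\theta_c$. The implicit function theorem gives the remaining claims. $\blacksquare$

Write $\theta_\alpha$ and $\theta_\beta$ for the thresholds in state feedback and prediction. The output feedback threshold is strictly below both, since its $\Psi_\theta$ is strictly larger.

### A.2 Entropy and the Riccati Equations

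Define the normalized entropy
$$E_\theta(K)=-\frac1{\kappa\theta n}\oint\log\det(I-\kappa^2\theta\,T_K^*T_K),$$
with value $+\infty$ unless $\kappa^2\theta\|T_K\|_\infty^2<1$. It increases with $\theta$. Let $E^\star_\theta=\inf_KE_\theta(K)$. Szegő's formula gives $\kappa\theta nE_\theta=\log\det\Gamma$. Since $\log x\le x-1\le x\log x$ for $x\geq1$,
$$E_\theta(K)\le J_\theta(K)\le\|\Gamma\|\,E_\theta(K).\tag{7}$$

The achievable maps $T_K$ form an affine space. For prediction, it consists of the stable, strictly proper $[T_x\ \ T_y]$ with $T_x(zI-A)-T_yC=I$. These are the transposes of the state feedback maps of $(A^\top,C^\top)$ (Wang et al., 2019). Transposition preserves $E_\theta$ and both norms, so for these three quantities prediction reduces to state feedback.

Put $\lambda=1/\theta$ and expand the logarithm. The first term is $\mathrm{NC}(K)$. The $j$th term is a positive multiple of $\lambda^{1-j}\oint\operatorname{tr}(T_K^*T_K)^j$. The integral is the $2j$th power of a norm, and $x^{2j}\lambda^{1-j}$ is jointly convex. Hence
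$$E_{1/\lambda}(K)-\mathrm{NC}(K)\ \text{ is jointly convex in }(T_K,\lambda).\tag{8}$$

Starting from $P_1=\Sigma_1=\kappa$, consider the $\mathcal H_\infty$ Riccati recursions, scaled by $\kappa$:
$$\begin{aligned}P_{j+1}&=\kappa+A^\top(P_j^{-1}-\kappa\theta+BB^\top/\kappa)^{-1}A,\\ \Sigma_{j+1}&=\kappa+A(\Sigma_j^{-1}-\kappa\theta+C^\top C/\kappa)^{-1}A^\top.\end{aligned}\tag{9}$$
Call the first recursion *feasible* at $\theta$ if it is bounded and $\sup_j\kappa\theta\|P_j\|<1$, and likewise the second. Feasible iterates increase in $j$ and in $\theta$. Denote their limits by $P$ and $\Sigma$, and put
$$M=(P^{-1}-\kappa\theta)^{-1},\qquad N=(M^{-1}+BB^\top/\kappa)^{-1},\qquad Z=(P^{-1}-\theta\Sigma)^{-1}.$$

The next lemma collects classical results (Whittle, 1981; Glover and Doyle, 1988; Iglesias and Mustafa, 1993; Başar and Bernhard, 1995, Chapters 3 and 6). The value of $J_\theta$ is from Lemma 1 of Lee et al. (2023).

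**Lemma 3.** Let $\theta>0$.

1. In state feedback, $\kappa^2\theta\gamma_\infty^2<1$ implies feasibility at $\theta$. If the recursion is feasible at some level above $\theta$, then $F_\theta=-B^\top NA/\kappa$ is stabilizing and minimizes $E_\theta$. Moreover, $\kappa\theta nE^\star_\theta=-\log\det(I-\kappa\theta P)$ and $J_\theta(F_\theta)=\operatorname{tr}(M)/n$.
2. In output feedback, suppose both recursions are feasible at some level above $\theta$. Then $E^\star_\theta<\infty$ if and only if $\theta\rho(P\Sigma)<1$. In that case the central controller attains the minimum, and
$$\kappa\theta nE^\star_\theta=\log\frac{\det(I+B^\top ZB/\kappa)}{\det(I+B^\top MB/\kappa)\det(I-\kappa\theta P)}.\tag{10}$$

We recall how the form (10) arises, taking $\kappa=1$. The minimum entropy is $2/\theta$ times the exponential growth rate of the optimal value of $\mathbb E\exp(\frac\theta2\sum_t\|z_t\|^2)$ under Gaussian noise.

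Weight the joint density of $x_t$ and $y_{0:t-1}$ by the exponential of the past cost. In steady state, the result is a multiple of a Gaussian density in $x_t$ with covariance $\Sigma$. Let $\Phi_t$ be its integral against $\exp(\frac\theta2x^\top Px)$.

Including $y_t$ and the state cost changes the covariance to $S$, where $ASA^\top=\Sigma-I$. The integral $\Phi_t'$ of the new density against $\exp(\frac\theta2x^\top A^\top NAx)$ satisfies $\int\Phi'_t\,dy_t=\Phi_t$. Because $Z^{-1}+BB^\top=N^{-1}-\theta ASA^\top$, completing the square gives
$$\min_{u_t}\Phi_{t+1}=\Big(\frac{\det(I-\theta(\Sigma-I)N)}{\det(I-\theta\Sigma P)}\Big)^{1/2}\Phi_t'.$$
The ratio of determinants equals the one in (10).

### A.3 The Limit of Large Dimension

Take a tracial von Neumann algebra with trace $\tau$ that contains three free elements: a Haar unitary, again written $U$, and free Poisson elements $G$ and $\tilde G$ of rates $\alpha\kappa<1$ and $\beta\kappa<1$.

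Almost surely, $(U,BB^\top,C^\top C)$ converges *strongly* to $(U,G,\tilde G)$. That is, normalized traces and norms of all $*$-polynomials converge. This follows from the strong asymptotic freeness of GOE and deterministic matrices (Fan et al., 2021), on realizing $B$ and $C$ as blocks of independent GOE matrices. It extends to inverses and continuous functions.

The conjugates $U^{-j}GU^j$ and $U^{-j}\tilde GU^j$, $j\in\mathbb Z$, are jointly free. Run (9) in this algebra. The $P_j$ and their monotone limit lie in the von Neumann algebra $\mathcal A$ generated by $\{U^{-j}GU^j:j\ge1\}$. The $\Sigma_j$ and their limit lie in the one generated by the conjugates of $\tilde G$. Thus $\mathcal A$, $G$ and $\Sigma$ are jointly free.

**Lemma 4.** Fix $\kappa$. Suppose a free recursion is feasible at some level above $\theta\ge0$. Then almost surely its matrix counterpart is feasible at $\theta$ for large $n$. Its limit converges strongly to the free limit, jointly with the generators.

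*Proof:* In the variable $X=P^{-1}$, one step is
$$\mathcal R_\theta(X)=\big(\kappa+A^*(X-\kappa\theta+G/\kappa)^{-1}A\big)^{-1}.$$
This is the parallel sum of $1/\kappa$ and an affine function of $(X,\theta)$. It is therefore increasing in $X$ and jointly concave.

Call $\underline X\succ\kappa\theta$ a strict subsolution if $\mathcal R_\theta(\underline X)\succeq\underline X+c$ for some $c>0$. Given one, the operators $Y_j=P_j^{-1}-\underline X$ decrease and lie in $[c,1/\kappa]$. If $Y_{j+1}\succeq tY_j$ with $t\in[0,1]$, concavity gives
$$Y_{j+2}\succeq tY_{j+1}+(1-t)c\succeq\big(t+(1-t)c\kappa\big)Y_{j+1}.$$
So the recursion is feasible, and $\|Y_j-Y_{j+1}\|\le\kappa^{-1}(1-c\kappa)^{j-1}$.

A free fixed point at one level is a strict subsolution at every lower level. The free recursion therefore converges in norm at some level $\theta_1>\theta$, and one of its finite iterates is a strict subsolution at $\theta$. That iterate is a rational expression in the generators, so its matrix counterpart is a strict subsolution for large $n$, with a common $c$. The convergence in $j$ is thus uniform in $n$, and the two limits commute. $\blacksquare$

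### A.4 Two Facts about Free Sums

Write $\mathbb E_{\mathcal B}$ for the conditional expectation onto a subalgebra $\mathcal B$. The first fact is subordination (Voiculescu, 1993; Biane, 1998), evaluated at a real point outside the spectrum.

**Lemma 5.** Let $X_1,X_2$ be self-adjoint elements of free subalgebras $\mathcal B_1,\mathcal B_2$. Suppose $X_1+X_2$ is positive and invertible, and put $\eta=\tau((X_1+X_2)^{-1})$. Then there are real $\omega_1,\omega_2$ with $\omega_1+\omega_2=1/\eta$ and
$$\mathbb E_{\mathcal B_i}(X_1+X_2)^{-1}=(X_i+\omega_i)^{-1}.$$

For $r,\eta>0$, the $R$-transform of the free Poisson law shows that
$$\tau\big((G/r+\omega)^{-1}\big)=\eta\ \text{ with }\omega>0\quad\Longleftrightarrow\quad\omega=\frac1\eta-\frac{\alpha\kappa}{r+\eta}.\tag{11}$$
So when $X_2=G/r$ in Lemma 5, we have $\omega_1=\alpha\kappa/(r+\eta)$.

The second fact is a one-sided version that does not assume positivity of the sum. Say that $(\omega,\eta)$ *dominates* $X$ if $X+\omega\succeq0$ and $\tau((X+\omega)^{-1})\le\eta$, with the trace read as a spectral integral. Increasing either coordinate preserves domination.

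**Lemma 6.** If $X_1,X_2$ are free and $(\omega_i,\eta)$ dominates $X_i$, then $(\omega_1+\omega_2-1/\eta,\ \eta)$ dominates $X_1+X_2$.

*Proof:* Let $\Pi_0$ be the projection onto the vector $1\in L^2(\tau)$. By a Schur complement, $(\omega,\eta)$ dominates $X$ exactly when $X+\omega\succeq\Pi_0/\eta$ on the $L^2$ space of an algebra containing $X$.

The $L^2$ space of the free product factors as $L^2(\mathcal B_i)\otimes\mathcal K_i$, with $\mathcal B_i$ acting on the first factor. Here $\mathcal K_i$ is spanned by $1$ and the reduced words that do not begin in $\mathcal B_i$. Hence $X_i+\omega_i\succeq\Pi_i/\eta$, where $\Pi_i$ projects onto $\mathcal K_i$. Add the two inequalities and use $\Pi_1+\Pi_2=I+\Pi_0$. $\blacksquare$

### A.5 The Limit of Few Actuators

We allow $G/\kappa$ to be replaced by $G/r$, where $r=\kappa k^2$ for a fixed integer $k\ge1$. The recursion is then
$$P_{j+1}=\kappa+a^2U^*N_jU,\qquad N_j^{-1}=P_j^{-1}-\kappa\theta+G/r.$$
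None of the limits below depends on $k$. Everything in this subsection also applies to $\Sigma$, with $\beta$ in place of $\alpha$.

Define $\Xi(\omega,h)=(\omega^+,h^+)$ by
$$\omega^\circ=\frac{a^2\omega}{1+\kappa\omega},\qquad h^+=\frac{(1+\kappa\omega)\big((1+\kappa\omega)h-\kappa\big)}{a^2},\qquad \omega^+=\omega^\circ-\kappa\theta+\frac{\alpha\kappa}{r+h^+}.$$
Uniformly on compact subsets of $\{h>0\}$,
$$\Xi(\omega,h)=(\omega,h)+\kappa(H_h,-H_\omega)+O(\kappa^2).\tag{12}$$

We have $1+\omega P_{j+1}=(1+\kappa\omega)U^*(1+\omega^\circ N_j)U$, and consequently
$$\tau\big((P_{j+1}^{-1}+\omega)^{-1}\big)=\frac\kappa{1+\kappa\omega}+\frac{a^2\,\tau\big((N_j^{-1}+\omega^\circ)^{-1}\big)}{(1+\kappa\omega)^2}.\tag{13}$$
If $(\omega^+,h^+)$ dominates $P_j^{-1}$, then Lemma 6 and (11) show that $(\omega^\circ,h^+)$ dominates $N_j^{-1}$. So, for $1+\kappa\omega>0$,
$$\Xi(\omega,h)\text{ dominates }P_j^{-1}\quad\Longrightarrow\quad(\omega,h)\text{ dominates }P_{j+1}^{-1}.\tag{14}$$

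Assume $0\le\theta<\alpha^2+\sigma^2$. Completing the square in (3) gives $H=W(h)-H_\omega^2/(4h)$, where
$$H_\omega=1-2(\omega-\sigma)h,\qquad W(h)=\alpha\log h+\frac1{4h}+\sigma+(\sigma^2-\theta)h.$$
Here $W'(h)=s_\alpha^2-(\frac1{2h}-\alpha)^2$. Thus $W$ decreases up to $h_*$ and then increases, possibly until a local maximum after which it decreases. The critical points of $H$ are therefore the saddle (4) and possibly one strict local maximum.

**Lemma 7.** Suppose $\omega_0<0$, $\eta>h_*$ and $H(\omega_0,\eta)>\alpha\log f_\alpha$. For small $\kappa$, the free recursion is feasible and $(\omega_0,\eta)$ dominates $P^{-1}$. In particular, $\|P\|\le1/|\omega_0|$.

*Proof:* Follow the flow $\dot\omega=H_h$, $\dot h=-H_\omega$ from $(\omega_0,\eta)$. Initially $H_\omega>0$, so the conserved value $c$ of $H$ lies strictly between $W(h_*)$ and $W(\eta)$. The coordinate $h$ decreases according to $\dot h=-2\sqrt{h(W(h)-c)}$.

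In finite time it reaches the point $h_1\in(h_*,\eta)$ with $W(h_1)=c$, because $W'(h_1)>0$. There $H_\omega=0$, $H_h=W'(h_1)>0$, and $\frac d{dt}H_\omega=-2hH_h<0$. Just afterwards, both $\dot\omega$ and $\dot h$ are positive.

By (12), the points $q_i=\Xi^i(\omega_0,\eta)$ form an Euler approximation of this trajectory. For small $\kappa$ there is thus an index $\ell$ with $q_{\ell+1}\ge q_\ell$ in both coordinates. The points $q_0,\dots,q_{\ell+1}$ lie in a fixed compact subset of $\{h>0\}$, so all of them dominate $P_1^{-1}=1/\kappa$.

Suppose $q_0,\dots,q_\ell$ dominate $P_j^{-1}$. Then so does $q_{\ell+1}$. Also $\|P_j\|\le1/|\omega_0|$, so the next iterate is defined. By (14), $q_0,\dots,q_\ell$ dominate $P_{j+1}^{-1}$. Induction and passage to the limit finish the proof. $\blacksquare$

If $\theta<\theta_\alpha$, some $\eta>f_\alpha>h_*$ satisfies $H(0,\eta)>\alpha\log f_\alpha$. Lemma 7 then applies with $\omega_0$ slightly negative. Hence $P$ is bounded uniformly in small $\kappa$ at every level $\theta<\theta_\alpha$.

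**Lemma 8.** Let $0\le\theta<\alpha^2+\sigma^2$, and suppose the free iterates are uniformly bounded along a sequence $\kappa\to0$. Then $\theta\le\theta_\alpha$, and $h_\kappa(\omega)=\tau((P^{-1}+\omega)^{-1})$ converges locally uniformly, on a complex neighborhood of $[0,\infty)$, to an analytic function $h$ with
$$H(\omega,h(\omega))=\alpha\log f_\alpha.\tag{15}$$
The value $p=h(0)$ is the smallest solution of $p=f_\alpha e^{\theta p/\alpha}$. Moreover, $h(\omega_*)=h_*$ and $\chi>0$ on $[0,\omega_*)$.

*Proof:* Let $\mu_\kappa$ be the spectral law of $P$. We have $M\succeq P$ and $a\ge1$, and the range of $M-N$ has trace at most $\alpha\kappa$. Interlacing gives
$$\mu_\kappa([0,x+\kappa))\le\mu_\kappa([0,x))+\alpha\kappa.$$
Since $P\succeq\kappa$, it follows that $\mu_\kappa([0,x))\le\alpha x$. Any subsequential limit law therefore has no atom at zero. Its transform satisfies $h>0$ and $h'<0$, and $\omega h(\omega)\to1$ as $\omega\to\infty$.

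By (11), (13) and Lemma 5, $\Xi$ maps the graph of $h_\kappa$ into itself. With (12), this gives $H_\omega+h'H_h=0$ on the graph of $h$. So $H$ is constant on that graph.

Along the graph, $H_\omega$ is positive at $0$ and tends to $-1$. At a zero of $H_\omega$ we also have $H_h=0$, so the graph meets a critical point. A level curve cannot pass through a strict local maximum. The point is therefore the saddle, which proves (15) and $h(\omega_*)=h_*$.

On $[0,\omega_*)$ we have $\chi=-H_\omega/h'>0$. At $\omega=0$ this says $\theta p<\alpha$, which selects the smaller root. The implicit function theorem and analyticity determine $h$, so the whole sequence converges. $\blacksquare$

### A.6 The Minimum Entropy

**Lemma 9.** In each problem, $E^\star_\theta\rightsquigarrow V(\theta)$ for $0<\theta<\theta_c$, and eventually $E^\star_\theta=\infty$ for $\theta>\theta_c$. The same holds if $C$ is replaced by $C/k$ for a fixed integer $k$.

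*Proof:* **State feedback and prediction.** For $\theta<\theta_\alpha$, Lemmas 3, 4, 7 and 8 give $E^\star_\theta\rightsquigarrow\lim\tau(P)=V(\theta)$.

Suppose the second claim fails at $\theta_1>\theta_\alpha$. Then, along a sequence $\kappa\to0$, the matrix recursion is feasible at $\theta_1$ for infinitely many $n$. Pick $\theta$ with $\theta_\alpha<\theta<\min(\theta_1,\alpha^2+\sigma^2)$. The monotonicity and concavity of $\mathcal R$ make $P_j^{-1}$ concave in the level, so
$$P_j(\theta)\preceq P_j(0)/(1-\theta/\theta_1).$$
The right side is uniformly bounded, and the bound passes to the free iterates. This contradicts Lemma 8.

**Output feedback, Step 1: the coupling condition.** Let $0<\theta<\theta_c$, and take $v$ strictly between the two roots of (2). Put $\eta=f_\alpha e^{\theta v/\alpha}$ and $\tilde\eta=f_\beta e^{\theta v/\beta}$, and let $\zeta>0$ solve $\zeta(1+\zeta)=\theta\eta\tilde\eta$. Then
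$$H(-\zeta/\eta,\eta)=\alpha\log\eta-\theta\tilde\eta-2\sigma\zeta-\theta\eta=\alpha\log f_\alpha+\theta\big(v-\Psi_\theta(v)\big)>\alpha\log f_\alpha.$$
The corresponding inequality holds for $\beta$. Increase $\zeta$ slightly, so that both inequalities persist and $\zeta(1+\zeta)=\theta'\eta\tilde\eta$ with $\theta'>\theta$.

By Lemma 7, $(-\zeta/\eta,\eta)$ dominates $P^{-1}$ and $(-\zeta/\tilde\eta,\tilde\eta)$ dominates $\Sigma^{-1}$. The latter gives $1-\zeta\Sigma/\tilde\eta\succeq0$ and $\tau((1-\zeta\Sigma/\tilde\eta)^{-1})\le1+\zeta$. Equivalently, $((1+\zeta)/\eta,\eta)$ dominates $-\theta'\Sigma$. Lemma 6 shows that $(0,\eta)$ dominates $P^{-1}-\theta'\Sigma$. Thus, for small $\kappa$,
$$\theta'\rho(P\Sigma)\le1,\qquad \tau(Z)\le\eta.\tag{16}$$

**Step 2: the scalar equation.** Assume only that $\theta<\min(\theta_\alpha,\theta_\beta)$ and that $\theta'\rho(P\Sigma)\le1$ along a sequence $\kappa\to0$, for some fixed $\theta'>\theta$. Keep $P$ and $\Sigma$ at level $\theta$. For $0\le t\le\theta$, set
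$$h_t=\tau\big((P^{-1}-t\Sigma)^{-1}\big),\quad \tilde h_t=\tau\big((\Sigma^{-1}-tP)^{-1}\big),\quad \zeta_t=\tau\big((1-tP\Sigma)^{-1}\big)-1.$$

Apply Lemma 5 to $P^{-1}$ and $-t\Sigma$. Multiplying the first conditional expectation by $P^{-1}$ and taking traces gives $1+\zeta_t=1-\omega_1h_t$. Hence $h_t=h_\kappa(-\zeta_t/h_t)$ and $\omega_2=(1+\zeta_t)/h_t$.

Next, use the second conditional expectation and the identity $(\Sigma^{-1}-tP)^{-1}=\Sigma+t\Sigma(P^{-1}-t\Sigma)^{-1}\Sigma$. They give $t\tilde h_t=\omega_2\zeta_t$, that is,
$$t\,h_t\tilde h_t=\zeta_t(1+\zeta_t).\tag{17}$$

The three functions of $t$ are power series whose $j$th coefficients are $O(\theta'^{-j})$, uniformly in $\kappa$. Along a subsequence they converge to analytic functions on $|t|<\theta'$, for which we keep the same names. For small $t$, (15) gives
$$H(-\zeta_t/h_t,h_t)=\alpha\log f_\alpha.$$
By analyticity this holds on all of $[0,\theta]$. The symmetric identity holds for $\tilde h_t$ and $\beta$. At $t=\theta$, (17) turns the two identities into
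$$\alpha\log(h_\theta/f_\alpha)=\theta(h_\theta+\tilde h_\theta)+2\sigma\zeta_\theta=\beta\log(\tilde h_\theta/f_\beta).$$
Therefore $v_\infty=\frac\alpha\theta\log(h_\theta/f_\alpha)$ solves (2). If $\theta<\theta_c$, then (16) gives $v_\infty\le v$, so $v_\infty=V(\theta)$ along every subsequence.

**Step 3: the value.** Let $X$ be positive, invertible and free from $G$, and put $\eta_t=\tau((X+tG/\kappa)^{-1})$. Lemma 5 and (11) give
$$\frac d{dt}\tau\log(X+tG/\kappa)=\frac{\alpha\kappa\,\eta_t}{\kappa+t\eta_t}.$$
The range of $G$ has trace $\alpha\kappa$, so $|\eta_t-\tau(X^{-1})|\le\alpha\kappa\|X^{-1}\|$. The right side above increases with $\eta_t$. If $X^{-1}$ is uniformly bounded, integration yields
$$\tau\log(X+G/\kappa)-\tau\log X=\alpha\kappa\log\frac{\tau(X^{-1})+O(\kappa)}\kappa.$$

For $\theta<\theta_c$, (16) and Lemma 4 show that (10) eventually applies. They also show that $Z$ is uniformly bounded. Taking $X=Z^{-1}$ and $X=M^{-1}$, we obtain
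$$E^\star_\theta\rightsquigarrow p+\frac\alpha\theta\log\frac{h_\theta}p=\frac\alpha\theta\log\frac{h_\theta}{f_\alpha}=V(\theta).$$

**Step 4: the threshold.** Let $\theta_c<\theta<\theta'<\min(\theta_\alpha,\theta_\beta)$. Suppose $E^\star_{\theta'}<\infty$ for infinitely many $n$, along a sequence $\kappa\to0$. Lemma 3, monotonicity in the level, and Lemma 4 give $\theta'\rho(P\Sigma)\le1$ for the free solutions at level $\theta$. Step 2 then produces a solution of (2) at $\theta>\theta_c$, which is a contradiction. Larger levels follow by monotonicity. $\blacksquare$

### A.7 Proof of Theorem 1

The limit of $\kappa\gamma_\infty$ follows from Lemma 9.

For the nominal cost, take $\theta=0$. In state feedback the cost is $\operatorname{tr}(P)/n\rightsquigarrow f_\alpha$, and prediction is dual. In output feedback, the standard LQG formula converges as $n\to\infty$ to
$$\tau(P)+\kappa^{-1}\tau\big((P-N)(\Sigma-\kappa)\big).$$
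The last trace factors by freeness, and $\tau(N)=a^{-2}(\tau(P)-\kappa)$. As $\kappa\to0$, the cost tends to $f_\alpha+(1+2\sigma f_\alpha)f_\beta=V(0)$.

The function $E^\star_\theta$ is nonnegative and increasing in $\theta$. Applying Lemma 9 on a fine grid gives
$$L^\star:=\inf_{\theta>0}\{E^\star_\theta+\varepsilon/\theta\}\rightsquigarrow V_{\rm adv}(\varepsilon).\tag{18}$$
By (8), $V$ is convex in $1/\theta$. It is analytic with an infinite slope at $\theta_c$, so it is strictly convex in $1/\theta$. This proves the assertion about $\theta_\varepsilon$.

By (1) and (7), $\mathrm{AC}^\star_\varepsilon\ge L^\star$. In state feedback, the matching upper bound follows from $J_\theta(F_\theta)=\operatorname{tr}(M)/n\rightsquigarrow V(\theta)$.

For the other two problems we construct a design with $\|\Gamma\|$ close to one. Fix $\theta<\theta_1<\theta_c$ and an integer $k$. Take the minimum entropy design at level $\theta_1$ for the sensor matrix $C/k$, and apply it to $y/k$. Call the result $K$, and split its map on the true plant as $T_K=[T_x\ \ T_y]$. Its map on the design plant is $[T_x\ \ kT_y]$. Therefore, eventually,
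$$\|[T_x\ \ kT_y]\|_\infty<\gamma_1:=\frac1{\kappa\sqrt{\theta_1}},$$
and $E_\theta(K)$ is at most the design entropy, which tends to $V(\theta_1)$.

Consider an impulse at time zero in the state channel, along a unit vector $\nu$. Compare it with the spread-out disturbance
$$d^x_j=A^j\nu/k\quad(0\le j<k),\qquad d^y_j=C\xi_j,\qquad \xi_j=(1-j/k)A^{j-1}\nu\quad(1\le j\le k),$$
where all other terms vanish. The two disturbances produce the same measurements, and hence the same inputs or estimates. The states differ by $\xi$. Since $\|d^x\|_{\ell^2}\le a^k/\sqrt k$ and $\|\xi\|_{\ell^2}\le a^k\sqrt k$,
$$\|T_x\nu\|_2\le a^k\Big(\frac{\gamma_1(1+\|C\|)}{\sqrt k}+\sqrt k\Big).$$

Also $\|T_y\|_\infty\le\gamma_1/k$, and eventually $\|C\|\le3$. So eventually $\kappa^2\theta\,\|\oint T_K^*T_K\|\le c/k$ for an absolute constant $c$. The inequality $(I-X)^{-1}-I\preceq X/(1-\|X\|)$, applied to $X=\kappa^2\theta\,\mathcal T^*\mathcal T$, gives
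$$\|\Gamma\|\le1+\frac c{k(1-\theta/\theta_1)}.$$
Insert this into (7) and (1), with $\theta=\theta_\varepsilon$. Letting $k\to\infty$ and then $\theta_1\downarrow\theta$ gives the upper bound $V_{\rm adv}(\varepsilon)$. $\blacksquare$

## B Proofs for Section 3

### B.1 Proof of Lemma 2

The closed-loop matrix is $A_F=A+BF_\theta=M^{-1}NA$, and
$$P=\kappa(I+F_\theta^\top F_\theta)+A_F^\top MA_F.$$
The nominal cost is $\operatorname{tr}(Y)/n$, where $Y=\kappa(I+F_\theta^\top F_\theta)+A_F^\top YA_F$. Thus $D=P-Y$ satisfies
$$D=A_F^\top D^+A_F,\qquad D^+:=D+M-P,\qquad 0\preceq D\preceq P.$$
Since $A_F^\top PA_F\preceq P-\kappa$, the series defining $D$ converges geometrically, uniformly in $n$. So $D$ converges strongly to an element of $\mathcal A$ that satisfies the same relations.

Put $R=(1+\omega P)^{-1}$ and $q_\kappa(\omega)=\omega\,\tau(DR)$. Substituting the equations for $D$ and $P$ gives
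$$q_\kappa(\omega)=\tau\Big(D^+M^{-1}\big[N-(N^{-1}+\omega^\circ)^{-1}\big]M^{-1}\Big).$$
By Lemma 5, the conditional expectation of the bracket onto $\mathcal A$ is $(M^{-1}+\nu_0)^{-1}-(M^{-1}+\nu)^{-1}$, where
$$\nu_0=\frac{\alpha\kappa}{\kappa+\tau(N)}=\frac{\alpha\kappa}p+o(\kappa),\qquad \nu=\omega^++\kappa\theta=\omega+\kappa(\chi+\theta)+o(\kappa).$$
Hence
$$q_\kappa(\omega)=\tau\Big(D^+\frac\nu{1+\nu M}\Big)-\tau\Big(D^+\frac{\nu_0}{1+\nu_0M}\Big).\tag{19}$$

Since $M=P+\kappa\theta P^2+O(\kappa^2)$, we have
$$\frac\nu{1+\nu M}=\omega R+\kappa\chi R^2+\kappa\theta(2R-1)+o(\kappa),\qquad \tau\big((M-P)\omega R\big)=\kappa\theta(p-h)+o(\kappa).$$
Also $q_\kappa'=\tau(DR^2)$. Pass to a subsequence along which $\tau(D)\to d$ and $q_\kappa\to q$, with $q$ analytic near $[0,\infty)$. The terms of order $\kappa$ in (19) give
$$\chi q'+\frac{2\theta q}\omega=\theta h-b,\qquad b:=\Big(\theta+\frac\alpha p\Big)(p-d)-\alpha.\tag{20}$$
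The limiting nominal cost is $p-d=p(\alpha+b)/(\alpha+\theta p)$. It remains to identify $b$.

At $\omega_*$, equation (20) reads $\theta h_*-b=2\theta q(\omega_*)/\omega_*$. The bound $0\preceq D\preceq P$ gives $0\le q/\omega\le h$, so $|b|\le\theta h_*$. With $m$ as in (5), equation (20) becomes
$$\frac d{d\omega}\Big[\chi m\,\big(q-q(\omega_*)\big)\Big]=m\Big[\theta(h-h_*)-(\theta h_*-b)\Big(\frac{\omega_*}\omega-1\Big)\Big].\tag{21}$$

Near $0$, the factor $\chi m$ is of order $\omega^{2\theta/\chi(0)}$. Near $\omega_*$, differentiating (15) twice gives
$$\chi'(\omega_*)^2=H_{\omega h}^2-H_{\omega\omega}H_{hh}=4s_\alpha(\alpha+s_\alpha).$$
So $\chi m$ is of order $(\omega_*-\omega)^{-c}$ there, with $c=\theta/\big(\omega_*\sqrt{s_\alpha(\alpha+s_\alpha)}\big)$. By (6), $c<1$.

Both integrals in (5) therefore converge, and the bracket on the left of (21) vanishes at both endpoints. Integrating (21) gives (5), whichever subsequence was chosen. $\blacksquare$

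### B.2 Proof of Theorem 2

Write $|T|^2=\frac\kappa n\|T\|_2^2$ and $L(K,\lambda)=E_{1/\lambda}(K)+\varepsilon\lambda$. The infimum of $L$ is $L^\star$. Let $K'$ be $F_{\theta_\varepsilon}$, or the dual predictor, and let $\lambda'=1/\theta_\varepsilon$. Lemma 9 and (18) give $L(K',\lambda')-L^\star\rightsquigarrow0$.

By (8), for every $K$, every $\lambda$ and every $t\in(0,1)$,
$$L^\star\le tL(K,\lambda)+(1-t)L(K',\lambda')-t(1-t)\,|T_K-T_{K'}|^2.$$
Optimizing over $t$ yields
$$|T_K-T_{K'}|\le\sqrt{L(K,\lambda)-L^\star}+\sqrt{L(K',\lambda')-L^\star}.$$
By (7), $\inf_\lambda L(K,\lambda)\le\mathrm{AC}_\varepsilon(K)$. By Theorem 1, $\mathrm{AC}^\star_\varepsilon-L^\star\rightsquigarrow0$. So eventually, for all $K$,
$$|T_K-T_{K'}|\le\sqrt{\mathrm{AC}_\varepsilon(K)-\mathrm{AC}^\star_\varepsilon}+\eta/2.$$

Let $T_0$ be the nominally optimal map. Since the achievable maps form an affine space, $\mathrm{NC}(K)-\mathrm{NC}^\star=|T_K-T_0|^2$. Lemma 2 gives $|T_{K'}-T_0|^2\rightsquigarrow\Delta$. The triangle inequality completes the proof. $\blacksquare$

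## C Proof of Theorem 3

As $\sigma\to\infty$, we have $f_\alpha(\theta)\sim e^{2\sigma/\alpha}/(2\sigma)$ uniformly for bounded $\theta$. In output feedback, $V(0)\sim2\sigma f_\alpha f_\beta$. This gives the asymptotics of $V(0)$ in all three problems.

Substitute $\theta=\bar\alpha x/V(0)$ and $\theta v=\bar\alpha g$, treating $g$ as a variable for now. For bounded $x$ and $g$ in output feedback, the quantities $\theta h$, $\theta\tilde h$ and $\theta h\tilde h$ tend to zero, while $2\sigma\theta h\tilde h\to\bar\alpha xe^g$. In the other two problems, the single term tends to the same limit after multiplication by $\theta$. So (2) converges locally uniformly to
$$g=xe^g.$$

By convexity in $g$, the threshold converges to $x=1/e$. For $x<1/e$, the smallest root converges locally uniformly to the solution $g\in(0,1)$. Consequently,
$$\frac{V(\theta)}{V(0)}\to e^g,\qquad \frac{V(\theta)+\varepsilon/\theta}{V(0)}\to e^g\Big(1+\frac\varepsilon{\bar\alpha g}\Big).$$
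The last function has a unique minimizer, given by $g^2/(1-g)=\varepsilon/\bar\alpha$, where its value is $e^g/(1-g)$. The objectives are convex in $1/x$, so their minima and minimizers converge.

In state feedback and prediction, $|b|\le\theta h_*\to0$ and $\theta_\varepsilon V(\theta_\varepsilon)/\bar\alpha\to g$. Lemma 2 then gives $V_{\rm nom}(\theta_\varepsilon)/V(0)\to e^g/(1+g)$. $\blacksquare$
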